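# Exploding Gradients in Differentiable Particle Filters with Optimal Transport Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentiable particle filters resample by entropy-regularized optimal transport so that state-space models can be trained by backpropagation through time. Their convergence theory concerns the forward pass. This paper studies the backward pass on long sequences. We define a stretching exponent $\Lambda$, the growth rate of the mean length of a tangent vector carried by one particle. We prove that if $\Lambda>0$, the gradient computed with $N$ particles from $T$ observations is at least $e^{(\Lambda-o(1))T}/N$ with probability tending to one. Conversely, the gradient is $O(T)$ if the worst-case exponent is negative and the infinite-particle recursion is stable. We then show that the resampler alone can make $\Lambda$ positive. In every dimension $d\ge2$ there are strictly contracting models on which the filter is accurate uniformly in time and the true score is $O(T)$, yet the computed gradient diverges unless $N$ is exponential in $T$. In high dimension this happens for every contraction factor. In dimension one the exponent is always negative.

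**Index Terms.** Sequential Monte Carlo, differentiable particle filters, optimal transport, backpropagation through time, Lyapunov exponents.

## I. Introduction

Particle filters approximate the posterior of a state-space model by weighted samples. Differentiable particle filters (DPFs) make this approximation differentiable in the model parameters, so that the model can be learned by gradient descent. The difficult step is resampling. Corenflos et al. [1] made it differentiable by entropy-regularized optimal transport. Chen and Li [2] combined this resampler with normalizing flows.

Both papers study the convergence of the filter's estimates. Training, however, uses the *derivatives* of these estimates, propagated through every resampling step of a sequence. The resampler was introduced to supply these derivatives, so it is important to know whether they remain usable as the sequence grows.

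We show that they need not, even for very stable models. The contributions are the following.

- We prove an exponential lower bound on the computed gradient in terms of a stretching exponent (Theorem V.1). The bound holds with high probability, so it is not caused by rare runs. It covers all horizons $T\to\infty$ with $\log T=o(N)$ and assumes nothing about how the data were generated.
- We prove a converse upper bound, and show that the exponent is negative in dimension one (Theorem V.2).
- We compute the exponent, to arbitrary precision, for contracting dynamics observed through noisy phases (Theorem VI.1). It can be positive in every dimension $d\geq2$, for all small values of the regularization, while the forward pass stays accurate for all time.

Section II states the problem and Section III recalls the algorithm. Section IV describes the backward pass. Section V gives the general results, Section VI treats the contracting models, and Section VII concludes. Proofs are in the appendices.

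### A. Related Work

Resampling by optimal transport is due to Reich [3]. The convergence results of [1], [2] concern filtering distributions and likelihood values.

Unstable training has been observed for a learned resampler [4] and for the transport resampler [5], and implementations of the latter clip its derivatives [6]. Pathwise gradients are known to explode when the simulated dynamics are chaotic [7], [8]. That explanation does not apply to our examples, whose dynamics are strict contractions. The problem is also not inherent to particle methods: score estimators based on transition densities [9] have variance linear in $T$ under mixing conditions [10]. To our knowledge, no earlier result shows that transport resampling creates exponential growth.

Several ideas in the proofs have precedents. Takeuchi et al. [11] argued, by a non-rigorous diffusion approximation, that global coupling raises the top Lyapunov exponent of a system above that of a single unit. Theorem V.1 proves an effect of this kind. Convexity arguments for the stretching of material lines go back to Cocke [12]. The linearized Schrödinger system is studied in [13]. Lemma D.1 combines the use of Cramér–Rao-type identities for entropic potentials, due to Chewi and Pooladian [14], with integrations by parts in the style of compensated compactness.

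## II. Problem Statement

As in [2], the dynamic model applies a normalizing flow $\mathcal T_\theta$ to a base transition:
$$x_t=\mathcal T_\theta\big(m_\theta(x_{t-1})+\xi_t\big),\qquad y_t\,|\,x_t\sim g_\theta(\cdot\,|\,x_t),\qquad t\ge0. \tag{1}$$
Here $x_t\in\mathcal X\subset\mathbb R^d$, $y_t\in\mathcal Y$, the point $x_{-1}\in\mathcal X$ is given, and the $\xi_t$ are i.i.d. with density $\rho$.

The parameter $\theta$ is scalar and may be any one coordinate of a larger parameter. Derivatives are taken at a fixed value of $\theta$, which we omit from the notation. The observations form an arbitrary fixed sequence. The goal is to estimate the score $\partial_\theta\ell_T$, where $\ell_T=\log p(y_{0:T};\theta)$.

## III. Preliminaries

### A. Optimal transport resampling

Fix $\epsilon>0$. For a probability measure $\alpha$ on $\mathcal X$ and an observation $y$, let $\beta\propto g(y|\cdot)\alpha$. Let $\pi$ be the coupling of $\alpha$ and $\beta$ that minimizes
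$$\int|x-x'|^2\,d\pi+\epsilon\,\mathrm{KL}(\pi\,\|\,\alpha\otimes\beta).$$
The resampling map is $R_{\alpha,y}(x)=\int x'\,\pi(dx'|x)$. It has a canonical analytic extension to $\mathbb R^d$ (Appendix A).

### B. Differentiable particle filters

As in the theoretical parts of [1], [2], we use the bootstrap proposal and resample at every step. Starting from $\tilde x^i_{-1}=x_{-1}$, for $i\in[N]=\{1,\dots,N\}$,
$$\mu_t^i=m(\tilde x^i_{t-1}),\qquad z_t^i=\mu_t^i+\xi_t^i,\qquad x_t^i=\mathcal T(z_t^i),\qquad \tilde x_t^i=R_{\alpha_t^N,y_t}(x_t^i). \tag{2}$$
The $\xi^i_t$ are i.i.d. with density $\rho$, and $\alpha^N_t=N^{-1}\sum_i\delta_{x^i_t}$. The log-likelihood estimate is
$$\hat\ell_T=\sum_{t=0}^T\log\Big(\frac1N\sum_{i=1}^N g(y_t|x_t^i)\Big).$$
Backpropagation returns its derivative $\partial_\theta\hat\ell_T$ with the noise held fixed.

## IV. The Backward Pass

### A. The tangent recursion

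Let $\nu^N_t=N^{-1}\sum_i\delta_{z^i_t}$ and define
$$\Phi(z;\nu,y)=m\big(R_{\mathcal T_\#\nu,\,y}(\mathcal Tz)\big).$$
Then $\mu^i_{t+1}=\Phi(z^i_t;\nu^N_t,y_t)$. The tangents $V^i_t=\partial_\theta\mu^i_t$ satisfy
$$V^i_{t+1}=J(z^i_t)V^i_t+h_t(z^i_t),\qquad h_t(z)=\frac1N\sum_{j=1}^NG(z,z^j_t)V^j_t+b(z). \tag{3}$$
Here $J=\nabla_z\Phi$ and $b=\partial_\theta\Phi$. The matrix $G(z,z')$ is the response of $\Phi(z)$ to moving mass located at $z'$, defined precisely in Appendix A. All three are evaluated at $(\nu^N_t,y_t)$.

### B. Stretching exponents

Let $\mathcal P_\rho$ be the set of laws $\chi*\rho$, where $\chi$ is a probability measure on $m(\mathcal X)$. Given $\nu_0\in\mathcal P_\rho$ and $\mu\in m(\mathcal X)$, the infinite-particle recursion and a single particle driven by it are
$$\nu_{n+1}=\big(\Phi(\cdot\,;\nu_n,y_n)_\#\nu_n\big)*\rho,\qquad z_0=\mu+\xi_0,\qquad z_{n+1}=\Phi(z_n;\nu_n,y_n)+\xi_{n+1}. \tag{4}$$
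Put $\mathcal J_n=J(z_{n-1};\nu_{n-1},y_{n-1})\cdots J(z_0;\nu_0,y_0)$, and
$$S_n(y_{0:n-1})=\inf_{\nu_0,\,\mu,\,|v|=1}\mathbb E|\mathcal J_nv|,\qquad \bar S_n=\sup_{y_{0:n-1},\,\nu_0,\,\mu,\,|v|=1}\mathbb E|\mathcal J_nv|.$$
By the Markov property, $S_n$ is supermultiplicative along the observation sequence and $\bar S_n$ is submultiplicative. The *stretching exponent* and its worst-case version are
$$\Lambda=\sup_{n\ge1}\ \liminf_{T\to\infty}\frac1T\sum_{t<T}\frac{\log S_n(y_{t:t+n-1})}{n},\qquad \bar\Lambda=\lim_{n\to\infty}\frac{\log\bar S_n}n .$$

The converse result also involves the stability of the recursion for $\nu_n$. For a vector measure $F$, let
$$\|F\|_*=\sup\Big\{\int\nabla f\cdot dF:\ \|f\|_{C^2(\mathbb R^d)}\le1\Big\}.$$
If the mass of $\nu$ is displaced with flux $F$, the flux one step later is
$$\mathcal L_{\nu,y}F=\big(\Phi_\#[JF+(GF)\nu]\big)*\rho,\qquad (GF)(z)=\int G(z,z')F(dz').$$
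Let $\lambda=\lim_n n^{-1}\log\sup\|\mathcal L_{\nu_{n-1},y_{n-1}}\cdots\mathcal L_{\nu_0,y_0}\|$. The operator norm is taken for $\|\cdot\|_*$, and the supremum is over $\nu_0\in\mathcal P_\rho$ and the observations.

## V. Theoretical Analysis

**Assumption V.1 (regularity).** The set $\mathcal X$ is compact and convex, $\mathcal Y$ is a compact metric space, and $\rho$ is smooth with compact support. There is a compact convex set $\mathcal Z\supset m(\mathcal X)+\operatorname{supp}\rho$ with $\mathcal T(\mathcal Z)\subset\mathcal X$. The functions $m$, $\mathcal T$ and $\log g$ are smooth in $(\theta,x)$ for $x\in\mathbb R^d$, and they and their derivatives are jointly continuous in $(\theta,x,y)$. The map $\mathcal T$ is injective, and $\nabla m$ and $\nabla\mathcal T$ are invertible.

**Assumption V.2 (overlap).** There are a ball $\mathcal B$ and $c_{\mathcal B}>0$ such that $\rho(\cdot-\mu)\ge c_{\mathcal B}\,\mathrm{Unif}(\mathcal B)$ for all $\mu\in m(\mathcal X)$.

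**Assumption V.3 (non-degeneracy).** For all $\nu\in\mathcal P_\rho$, $y\in\mathcal Y$ and nonzero $(v,s)\in\mathbb R^d\times\mathbb R$:

1. the function $z\mapsto J(z)v+\int G(z,z')v\,\nu(dz')+s\,b(z)$ is not constant on $\operatorname{supp}\nu$;
2. with $\omega=g(y|\mathcal T\cdot)$, every level set of $\partial_v\omega+s\omega$ in $\mathcal Z$ has Lebesgue measure zero.

The first condition says that shifting the cloud and changing $\theta$ does not merely shift the next cloud. It excludes the rigid behavior of linear Gaussian models.

**Theorem V.1.** *Let Assumptions V.1–V.3 hold and let $\Lambda>0$. If $N,T\to\infty$ with $\log T=o(N)$, then for every $\delta>0$,*
$$\mathbb P\Big(|\partial_\theta\hat\ell_T|\ge\frac{e^{(\Lambda-\delta)T}}N\Big)\longrightarrow1 .$$

**Theorem V.2.** *Let Assumptions V.1 and V.2 hold. For every nonzero $\gamma>\max(\bar\Lambda,\lambda)$ there are $C$ and $N_0$ such that*
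$$\mathbb E|\partial_\theta\hat\ell_T|\le C\,(T+e^{\gamma T})\qquad\text{for all }N\ge N_0,\ T\ge1.$$
*If $d=1$, then $\bar\Lambda<0$.*

The proofs are in Appendices B and C. When $\Lambda>0$, the gradient therefore diverges once $T$ exceeds $\Lambda^{-1}\log N$ by any fixed factor greater than one.

The exponent involves $\log\mathbb E|\mathcal J_nv|$, which is larger than the quantity $\mathbb E\log|\mathcal J_nv|$ that governs a typical particle. On its own, a population of $N$ particles could be expected to sustain the larger rate for only about $\log N$ steps. By then a few particles would carry most of the derivative, and the law of large numbers would fail. The main step of the proof shows that the resampler then passes the derivative of those particles back to the whole population, so that growth at rate $\Lambda$ resumes.

## VI. Contracting Models with Exploding Gradients

### A. Model setup

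Let $d\ge2$, and let $A$ be an invertible matrix with no zero entry and $a=\|A\|<1$. We use linear dynamics, saturated to keep the state space compact.

Take $\mathcal T=\mathrm{Id}$ and $m(x)=A\,\mathrm{sat}(x)$. Here $\mathrm{sat}$ is a smooth radial 1-Lipschitz map with invertible derivative, equal to the identity on the unit ball and bounded by $(1+a)/(2a)$. Every map $x\mapsto m(x)+\xi$ is then a strict contraction.

The noise density is $\rho=(1-\eta)\rho_0+\eta\rho_1$. Both components are smooth with finite Fisher information. The density $\rho_0$ is supported in $\{|x|\le(1-a)/4\}$, and $\rho_1$ is positive exactly on $\{|x|<3\}$. We take $\mathcal X=\mathcal Z=\{|x|\le4\}$.

Each coordinate is observed through its phase at frequency $k$, with von Mises noise. With respect to the uniform law on $\mathcal Y=(\mathbb R/2\pi\mathbb Z)^d$,
$$g(y|x)=\prod_{l=1}^dq(kx_l-y_l),\qquad q(u)=\frac{e^{\kappa\cos u}}{I_0(\kappa)},$$
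where $I_0$ is the modified Bessel function. This is a simple model of carrier-phase sensing, or of localization in a repetitive environment. The parameter to be learned is $\theta=\kappa>0$.

Let $D,D_1,D_2,\dots$ be i.i.d. diagonal matrices with independent entries $1/q(\zeta)$, where $\zeta$ has density $q/(2\pi)$ on the circle. Note that $\mathbb ED=I$. Define
$$\Gamma(A)=\lim_{n\to\infty}\frac1n\log\mathbb E\|AD_n\cdots AD_1\|.$$

### B. Results

**Theorem VI.1.** *Fix $A$, $\kappa>0$ and $\delta>0$. There are $\eta,k,\epsilon_0,C>0$ such that (a) and (b) hold for every $\epsilon\in(0,\epsilon_0]$ and every observation sequence.*

*(a) The true score satisfies $|\partial_\theta\ell_T|\le2d(T+1)$. The forward pass satisfies, in the 1-Wasserstein distance,*
$$\limsup_{N\to\infty}\ \sup_{t\ge0}\ \mathbb E\,\mathcal W_1\Big(\frac1N\sum_i\delta_{\tilde x^i_t},\ p(x_t|y_{0:t})\Big)\le C\sqrt\epsilon .$$

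*(b) Assumptions V.1–V.3 hold, and $\Gamma(A)-\delta\le\Lambda\le\bar\Lambda\le\Gamma(A)+\delta$.*

*(c) If $A=aQ$ with $Q$ orthogonal, then $\Gamma(A)=\log a+\Gamma(Q)$ and $\Gamma(Q)>0$. If $Q$ is a normalized Hadamard matrix of order $d\ge d_0(\kappa)$, then*
$$\Gamma(Q)\ge\log I_0(\kappa)-\tfrac12\log\Big(1+\frac{2I_0(3\kappa)}{I_0(\kappa)^5}\Big).$$
*The right side tends to infinity with $\kappa$.*

Together with Theorem V.1, this has two consequences. First, in every dimension $d\ge2$ and for arbitrarily weak measurements, the gradient explodes if the contraction factor $a$ is close enough to one. Second, for every $a\in(0,1)$, the gradient explodes for suitable $\kappa$ and $d$. In both cases the resampler is the only source of stretching.

## VII. Conclusion

An accurate forward pass and a stable model do not make the gradients of a transport-based DPF reliable. The resampler stretches tangent vectors, and the interaction between particles turns stretching in the mean into exponential growth in a typical run. Avoiding this by adding particles requires exponentially many of them.

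The analysis concerns a compact state space, the bootstrap proposal and unclipped gradients. The regularization may be arbitrarily small, but it is fixed before $N$ grows. We do not bound $\lambda$ for the models of Section VI, so there we obtain $\Gamma(A)-\delta$ as a lower bound on the growth rate and do not claim equality. Extensions to learned proposals and to rapidly vanishing regularization remain open.

## References

[1] A. Corenflos, J. Thornton, G. Deligiannidis, and A. Doucet, "Differentiable particle filtering via entropy-regularized optimal transport," *ICML*, 2021.

[2] X. Chen and Y. Li, "Normalizing flow-based differentiable particle filters," arXiv:2403.01499, 2024.

[3] S. Reich, "A nonparametric ensemble transform method for Bayesian inference," *SIAM J. Sci. Comput.*, 2013.

[4] M. Zhu, K. Murphy, and R. Jonschkowski, "Towards differentiable resampling," arXiv:2004.11938, 2020.

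[5] F. Cumlin and S. Chatterjee, "Differentiable systematic resampling for variational sequential Monte Carlo," arXiv:2610.12094, 2026.

[6] K. Tan, A. J. Abkemeier, K. He, G. Hooker, and E. L. Ionides, "Automatic differentiation for inference on partially observed Markov process models," arXiv:2407.03085.

[7] P. Parmas, C. E. Rasmussen, J. Peters, and K. Doya, "PIPPS: Flexible model-based policy search robust to the curse of chaos," *ICML*, 2018.

[8] L. Metz, C. D. Freeman, S. S. Schoenholz, and T. Kachman, "Gradients are not all you need," arXiv:2111.05803, 2021.

[9] G. Poyiadjis, A. Doucet, and S. S. Singh, "Particle approximations of the score and observed information matrix in state space models with application to parameter estimation," *Biometrika*, 2011.

[10] P. Del Moral, A. Doucet, and S. S. Singh, "Uniform stability of a particle approximation of the optimal filter derivative," *SIAM J. Control Optim.*, 2015.

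[11] K. A. Takeuchi, H. Chaté, F. Ginelli, A. Politi, and A. Torcini, "Extensive and subextensive chaos in globally coupled dynamical systems," *Phys. Rev. Lett.*, 2011.

[12] W. J. Cocke, "Turbulent hydrodynamic line stretching: Consequences of isotropy," *Phys. Fluids*, 1969.

[13] G. Carlier and M. Laborde, "A differential approach to the multi-marginal Schrödinger system," *SIAM J. Math. Anal.*, 2020.

[14] S. Chewi and A.-A. Pooladian, "An entropic generalization of Caffarelli's contraction theorem via covariance inequalities," *C. R. Math.*, 2023.

[15] A. Genevay, L. Chizat, F. Bach, M. Cuturi, and G. Peyré, "Sample complexity of Sinkhorn divergences," *AISTATS*, 2019.

## Appendix A: Optimal Transport Background

In Appendices A–C, the constants $c,C>0$ may depend on the model and on $\epsilon$. They do not depend on $N$, the time or the observations.

Put $\tau=\epsilon/2$. We use the following standard fact (see, e.g., [13]). For compactly supported $\alpha,\beta$, the optimal coupling has density
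$$K(x,x')=\exp\frac{x\cdot x'-\varphi(x)-\psi(x')}\tau$$
with respect to $\alpha\otimes\beta$. The potentials are determined on $\mathbb R^d$, up to $(\varphi+c,\psi-c)$, by
$$\int K(x,x')\beta(dx')=1,\qquad\int K(x,x')\alpha(dx)=1\qquad\text{for all }x,x'. \tag{5}$$
Let $(X,X')\sim\pi$. Differentiating (5) gives $R=\nabla\varphi$ and $R^*:=\nabla\psi=\mathbb E[X|X'=\cdot\,]$, and
$$\nabla R=\tau^{-1}\mathrm{Cov}(X'|X=\cdot\,),\qquad\nabla R^*=\tau^{-1}\mathrm{Cov}(X|X'=\cdot\,). \tag{6}$$

Perturb $\alpha$ by a distribution $\dot\alpha$ supported in $\mathcal X$ with $\dot\alpha(1)=0$, and move $\theta$ with velocity $s$. With $\bar g=g/\alpha(g)$, the perturbation of $\beta$ is
$$\dot\beta=\bar g\dot\alpha+(s\,\partial_\theta\log g-c_*)\beta, \tag{7}$$
where the constant $c_*$ makes $\dot\beta(1)=0$. The linearization of (5) is
$$\dot\varphi(x)+\int K(x,\cdot)\dot\psi\,d\beta=\tau\dot\beta\big(K(x,\cdot)\big),\qquad\dot\psi(x')+\int K(\cdot,x')\dot\varphi\,d\alpha=\tau\dot\alpha\big(K(\cdot,x')\big). \tag{8}$$
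We call $\dot R=\nabla\dot\varphi$ the *response* to $(\dot\alpha,s)$.

For $\alpha=\mathcal T_\#\nu$, define
$$G(z,z')u=\nabla m(R(\mathcal Tz))\,\dot R(\mathcal Tz),$$
where $\dot R$ is the response to $s=0$ and $\dot\alpha(f)=u\cdot\nabla(f\circ\mathcal T)(z')$. The function $b$ is given by the chain rule, using the response to $s=1$ and $\dot\alpha=\partial_\theta\mathcal T_\#\nu$.

**Lemma A.1.** *The functions $\Phi,J,G,b$ and their derivatives in $z,z'$ are jointly continuous in $(z,z',\nu,y)$, for the weak topology on probability measures $\nu$ on $\mathcal Z$. The rows of $G(z,\cdot)$ are gradients, and (3) holds. For $\nu\in\mathcal P_\rho$, the matrix $J$ is invertible.*

*Proof.* Normalize $\varphi(0)=0$. By (5), the potentials are rescaled logarithmic Laplace transforms of measures on $\mathcal X$. They are therefore analytic, and they and their derivatives are bounded on compact sets, uniformly in $\alpha,\beta$. In particular $K\ge c$ on $\mathcal X^2$. The Arzelà–Ascoli theorem and uniqueness give continuity in $(\nu,y)$, in every $C^r$ norm on compact sets.

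Write (8) as $\dot\varphi+P\dot\psi=r_1$ and $\dot\psi+P^*\dot\varphi=r_2$. Then $(I-PP^*)\dot\varphi=r_1-Pr_2$. The Markov kernel $PP^*$ preserves $\alpha$ and contracts oscillations on $\mathcal X$ by a factor $1-c$. Moreover,
$$\alpha(r_1-Pr_2)=\tau\dot\beta(1)-\tau\dot\alpha(1)=0.$$
So $\dot\varphi$ is unique on $\mathcal X$ up to a constant, and is given by a uniformly convergent Neumann series. Equations (8) extend the solution analytically to $\mathbb R^d$. This proves the continuity of $G$ and $b$.

By linearity, $G(z,z')$ is the $z'$-derivative of the corresponding response to $\delta_{\mathcal Tz'}-\alpha$. For $N$ atoms, the invertibility just proved allows the implicit function theorem to be applied to (5), and the chain rule gives (3). Finally, if $\nu$ has a density, then $\nabla R$ is positive definite by (6). ∎

By compactness, all these functions are bounded and uniformly continuous for $z,z'\in\mathcal Z$. The same holds for $J^{-1}$ when $\nu$ is near the compact set $\mathcal P_\rho$.

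**Lemma A.2.** *Let $z_1,\dots,z_n\in\mathcal Z$ be distinct. If $\sum_jG(\cdot,z_j)u_j$ vanishes on $\mathcal B$, then all $u_j=0$.*

*Proof.* Let $\dot\alpha(f)=\sum_ju_j\cdot\nabla(f\circ\mathcal T)(z_j)$. Its response vanishes on an open set. By analyticity $\dot\varphi$ is constant, and we may take $\dot\varphi=0$. The first equation in (8) then says that the compactly supported distribution $e^{-\psi/\tau}(\dot\psi\beta-\tau\dot\beta)$ has zero Laplace transform. Hence $\tau\dot\beta=\dot\psi\beta$ is a measure, and by (7) so is $\dot\alpha$. A sum of first derivatives of Dirac masses at distinct points is a measure only if every term is zero. ∎

## Appendix B: Proof of Theorem V.1

The *state* at time $t$ is $(\mu^i_t,V^i_t)_{i\in[N]}$. It is determined before the noises $\xi^i_t$ are drawn. Put
$$M_t=1+\frac1N\sum_i|V^i_t|,\qquad U^i_t=V^i_t/M_t .$$
By (3) and Lemma A.1,
$$M_{t+1}\le CM_t,\qquad\|h_t\|_{C^1(\mathcal Z)}\le CM_t. \tag{9}$$
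For a family of vectors $u=(u^i)$ and $I\subset[N]$, define
$$\Delta_I(u)=\frac1{N^2}\sum_{i,j\in I}|u^i-u^j|,\qquad\mathrm{sp}(u)=\frac1{N^2}\sum_{i,j\in[N]}\min(|u^i-u^j|,1).$$
We write $\Delta=\Delta_{[N]}$. The spread $\mathrm{sp}$ is subadditive. For every vector $w$, the triangle inequality gives
$$\frac1N\sum_{i\in I}|u^i-w|\ge\frac12\Delta_I(u). \tag{10}$$

In the next four lemmas we start from an arbitrary state, relabel its time as $0$, and write $U=U_0$. Probabilities are conditional on this state. All bounds and limits are uniform in the state and the observations.

Let $\nu_0=N^{-1}\sum_i\rho(\cdot-\mu^i_0)\in\mathcal P_\rho$, and define $\nu_n$ by (4). Let $\bar z^i_n$ follow (4) from $\bar z^i_0=z^i_0$ with the noises $\xi^i_n$. The processes $\bar z^i$ are independent.

**Lemma B.1.** *For $r>0$, $\mathbb P(\mathcal W_1(\nu^N_0,\nu_0)>r)\le C_re^{-c_rN}$. For fixed $n$, both $\max_i|z^i_n-\bar z^i_n|$ and $\mathcal W_1(\nu^N_n,\nu_n)$ tend to zero in probability as $N\to\infty$.*

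*Proof.* The average of the laws of the $\bar z^i_n$ is $\nu_n$. Apply Hoeffding's inequality to a finite net of 1-Lipschitz functions on $\mathcal Z$. This shows that the empirical measure of the $\bar z^i_n$ is within $r$ of $\nu_n$, except with probability $C_re^{-c_rN}$. Also,
$$|z^i_{n+1}-\bar z^i_{n+1}|\le C|z^i_n-\bar z^i_n|+\|\Phi(\cdot\,;\nu^N_n,y_n)-\Phi(\cdot\,;\nu_n,y_n)\|_\infty .$$
Uniform continuity and induction on $n$ complete the proof. ∎

The next lemma shows that a derivative shared by many particles grows, and that the interaction cannot cancel this growth.

**Lemma B.2.** *There is $c_1>0$ with the following property. For all $L\ge2$ and $\Delta_*,p>0$ there are $\vartheta>0$ and $N_0$ such that, if $N\ge N_0$ and some $I\subset[N]$ satisfies*
$$\max_{i\in I}|U^i|\le\vartheta N,\qquad\Delta_I(U)\ge\Delta_*,$$
*then $M_L\ge c_1\Delta_*S_{L-1}(y_{1:L-1})M_0$ with probability at least $1-p$.*

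*Proof.* By (9), the random sequence $(h_n/M_0)_{n<L}$ lies in a deterministic set $\mathcal H$ that is bounded in $C^1$ by a constant $C_L$. For $f\in\mathcal H$, define
$$\bar U^i_0[f]=U^i,\qquad\bar U^i_{n+1}[f]=J(\bar z^i_n;\nu_n,y_n)\bar U^i_n[f]+f_n(\bar z^i_n),$$
and let $\Sigma[f]=N^{-1}\sum_{i\in I}|\bar U^i_L[f]|$. For the realized $f$, Lemma B.1 gives $|V^i_L/M_0-\bar U^i_L[f]|\le o_P(1)(1+|U^i|)$, uniformly in $i$. Therefore
$$M_L/M_0\ge\inf_{f\in\mathcal H}\Sigma[f]-o_P(1).$$

Fix a deterministic $f$. Then $\bar U^i_L[f]=\mathcal J_LU^i+H$, where $(\mathcal J_L,H)$ is the same function of the path $\bar z^i$ for every $i$. Let $\mathbb E_{\mathcal B}$ refer to a path started uniformly in $\mathcal B$. Assumption V.2, inequality (10) and the bound on $J^{-1}$ give
$$\mathbb E\Sigma[f]\ge\frac{c_{\mathcal B}}N\sum_{i\in I}\mathbb E_{\mathcal B}|\mathcal J_LU^i+H|\ge\frac{c_{\mathcal B}}{2N^2}\sum_{i,j\in I}\mathbb E_{\mathcal B}|\mathcal J_L(U^i-U^j)|\ge2c_1\Delta_*S_{L-1}(y_{1:L-1}),$$
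where $c_1$ does not depend on $L$. By independence,
$$\mathrm{Var}\,\Sigma[f]\le \frac{C_L}{N^2}\sum_{i\in I}(1+|U^i|)^2\le2C_L(N^{-1}+\vartheta).$$
The map $f\mapsto\Sigma[f]$ is $C_L$-Lipschitz for the supremum norm, in which $\mathcal H$ is totally bounded. Also $S_{L-1}\ge c^L$. Choose a sufficiently fine finite net of $\mathcal H$, then $\vartheta$ small and $N$ large. Chebyshev's inequality on the net gives the claim. ∎

**Lemma B.3.** *There are $\Delta_0,c_2>0$ such that, with probability at least $1-Ce^{-cN}$, both of the following hold:*

1. *if $\Delta(U)<\Delta_0$, then $\mathrm{sp}(V_1/M_0)\ge c_2$;*
2. *$M_1\ge c_2M_0$.*

*Proof.* We work on the event $\mathcal W_1(\nu^N_0,\nu_0)\le r$, for a small fixed $r$.

Suppose $\Delta(U)<\Delta_0\le1/2$. Put $v=N^{-1}\sum_iU^i$ and $s=1/M_0$. Then $N^{-1}\sum_i|U^i-v|<\Delta_0$ and $1/2\le|v|+s\le1$. Let $H$ be the function in Assumption V.3(1) at $(\nu_0,y_0,v,s)$. By that assumption and compactness,
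$$\iint\min(|H(z)-H(z')|,1)\,\nu_0(dz)\nu_0(dz')\ge c .$$
By (3), the average of $|V^i_1/M_0-H(z^i_0)|$ is at most $C\Delta_0$ plus a term that vanishes with $r$. For small $\Delta_0$ and $r$ we obtain $\mathrm{sp}(V_1/M_0)\ge c/2$. This also gives $M_1/M_0\ge c/4$.

Now suppose $\Delta(U)\ge\Delta_0$. Write $V^i_1/M_0=J(z^i_0)\big(U^i-f(z^i_0)\big)$, where $f=-J^{-1}h_0/M_0$ satisfies $\|f\|_{C^1}\le C_0$ for a constant $C_0$. It suffices to bound
$$E(f)=\frac1N\sum_i|U^i-f(z^i_0)|$$
from below, simultaneously for all such $f$.

Let $\hat U^i=U^i1_{\{|U^i|\le2C_0\}}$ and $e=N^{-1}\sum_i|U^i-\hat U^i|$. Define $\hat E(f)$ like $E(f)$, with $\hat U$ in place of $U$. Then $E(f)\ge e/2$ and $E(f)\ge\hat E(f)-e$, so $E(f)\ge\hat E(f)/3$. If $e\ge\Delta_0/4$ we are done.

Otherwise $\Delta(\hat U)\ge\Delta_0/2$. Assumption V.2 and (10) give $\mathbb E\hat E(f)\ge c_{\mathcal B}\Delta_0/4$ for each fixed $f$. The summands are bounded and independent. Hoeffding's inequality on a finite net gives $\inf_f\hat E(f)\ge c_{\mathcal B}\Delta_0/8$, except with probability $Ce^{-cN}$. ∎

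We will use the following consequence of Dini's theorem for upper semicontinuous functions.

**(D)** Let $\sigma(u,z)$ be continuous on a product of compact sets, with $z$ in a Euclidean space. If every set $\{z:\sigma(u,z)=0\}$ is Lebesgue null, then $\sup_u\mathrm{Leb}\{z:|\sigma(u,z)|\le r\}\to0$ as $r\downarrow0$.

The last lemma shows that a derivative concentrated on one particle is passed back to the population.

**Lemma B.4.** *For all $\vartheta,p>0$ there are $r>0$ and $N_0$ such that, if $N\ge N_0$ and $\max_i|U^i|>\vartheta N$, then $\mathrm{sp}(V_1/M_0)\ge r$ with probability at least $1-p$.*

*Proof.* Say $|U^1|>\vartheta N$. Put $u=U^1/N$, so that $\vartheta\le|u|\le1$. Draw two independent copies $z',z''$ of $z^1_0$, keeping the other particles fixed. Let $V',V''$ be the resulting values of $V_1$. With $G$ evaluated at $(\nu_0,y_0)$, put
$$H=\big(G(\cdot,z')-G(\cdot,z'')\big)u,\qquad\sigma(z',z'')=\iint\min(|H(z)-H(\hat z)|,1)\,\nu_0(dz)\nu_0(d\hat z).$$
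By (3) and Lemma B.1, uniformly in $i\ne1$,
$$(V'^i-V''^i)/M_0=H(z^i_0)+o_P(1)(1+|U^i|).$$
Hence $\sigma(z',z'')\le\mathrm{sp}(V'/M_0)+\mathrm{sp}(V''/M_0)+o_P(1)$. The two copies are conditionally i.i.d. given the other particles, so Jensen's inequality gives
$$\mathbb P\big(\mathrm{sp}(V_1/M_0)<r\big)^2\le\mathbb P\big(\sigma(z',z'')\le3r\big)+o(1). \tag{11}$$

If $\sigma(z',z'')=0$, then $H$ is constant on $\mathcal B$. For fixed $z'$ this can happen for at most $d$ points $z''\ne z'$. Indeed, $d+1$ such constants would be linearly dependent in $\mathbb R^d$, contradicting Lemma A.2. So the zero set of $\sigma$ is null. Apply (D) with parameter $(\nu_0,y_0,u)$. Since $\rho$ is bounded, the right side of (11) is below $p^2$ for small $r$ and large $N$. ∎

**Proof of Theorem V.1.** We may assume $\delta<\Lambda$. Fix small $\delta',p>0$.

*Step 1: reduction to a time average.* Choose $n_0$ such that the bounded sequence $f_t=n_0^{-1}\log S_{n_0}(y_{t:t+n_0-1})$ has lower Cesàro limit at least $\Lambda-\delta'$. Cut an interval into blocks of length $n_0$, use supermultiplicativity, and average over the $n_0$ possible offsets. This gives
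$$\log S_n(y_{t:t+n-1})\ge\sum_{u=t}^{t+n-1}f_u-Cn_0 . \tag{12}$$

*Step 2: epochs.* We divide time into consecutive epochs, choosing the length of each from the state at its start. Call an epoch $[t,t')$ *good* if
$$\log(M_{t'}/M_t)\ge\sum_{t\le u<t'}(f_u-\delta').$$
Choose $L_0$ so large that, by (12), the conclusion of Lemma B.2 with $(L,\Delta_*)=(L_0,\Delta_0)$ makes an epoch good. Let $\vartheta$ be given by that lemma.

If $\max_i|U^i_t|\le\vartheta N$ and $\Delta(U_t)\ge\Delta_0$, the epoch has length $L_0$. It is good with conditional probability at least $1-p$.

Otherwise Lemma B.3(1) or Lemma B.4 applies. Together with (9), it gives $\mathrm{sp}(U_{t+1})\ge r$ with conditional probability at least $1-p$, for some $r=r(\vartheta,p)>0$. The set $I=\{i:|U^i_{t+1}|\le4/r\}$ omits at most $rN/4$ indices, so $\Delta_I(U_{t+1})\ge r/2$.

The entries in $I$ are bounded independently of $N$. For large $N$, Lemma B.2 therefore applies at time $t+1$ with *any* fixed length $L_1$. Choose $L_1$ so large that $\delta'L_1$ absorbs $|\log(c_1c_2r/2)|$ and the constants in (12), and give the epoch length $1+L_1$. Using Lemma B.3(2) for its first step, the epoch is good with conditional probability at least $1-3p$.

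*Step 3: growth of the tangents.* The expected total length of the bad epochs that start before $T$ is at most $3p(T+L_0+L_1+1)$. By Markov's inequality, this length exceeds $\delta'T$ with probability at most $3p/\delta'+o(1)$.

Since $\log T=o(N)$, Lemma B.3(2) holds at all times up to $T$ with probability tending to one. Each step in a bad or unfinished epoch then loses at most a constant. Thus $\log M_T\ge(\Lambda-C\delta')T$ with probability at least $1-3p/\delta'-o(1)$, where $C$ does not depend on $\delta'$ or $p$. Choosing $\delta'$ small and then letting $p\downarrow0$ gives
$$\mathbb P\big(\max_i|V^i_T|\ge e^{(\Lambda-\delta/2)T}\big)\to1. \tag{13}$$

*Step 4: no cancellation in the gradient.* Let $s=\partial_\theta\hat\ell_{T-1}$ and $\omega=g(y_T|\mathcal T\cdot)$. Then
$$\Big(\sum_i\omega(z^i_T)\Big)\partial_\theta\hat\ell_T=\sum_i\big(V^i_T\cdot\nabla\omega+s\omega+\partial_\theta\omega\big)(z^i_T).$$
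Let $i$ maximize $|V^i_T|$, and put $r=|(V^i_T,s)|$. Condition on the past and on the $z^j_T$ with $j\ne i$.

If $|\partial_\theta\hat\ell_T|<e^{(\Lambda-\delta)T}/N$, then $r^{-1}(V^i_T\cdot\nabla\omega+s\omega)(z^i_T)$ lies in a given interval of length at most $Ce^{(\Lambda-\delta)T}/r$. On the event in (13), this length tends to zero. The variable $z^i_T$ has a bounded density. Apply Assumption V.3(2) and (D), with the observation, the unit vector $(V^i_T,s)/r$ and the level as parameters. The conditional probability of that interval tends to zero uniformly. ∎

## Appendix C: Proof of Theorem V.2

Choose $\gamma'$ with $\max(\bar\Lambda,\lambda)<\gamma'<\gamma$. Then $\bar S_n$ and the norms of $n$-fold products of the operators $\mathcal L$ along (4) are at most $Ce^{\gamma'n}$. Fix $L$ and start from an arbitrary state at time $0$. Below, $o(1)$ refers to $N\to\infty$.

For $n\le L$, write $V^i_n=P^i_n+Q^i_n$, where $P^i_n$ solves (3) with $h=0$ and $P^i_0=V^i_0$. By (9), $|Q^i_n|\le C_LM_0$. Lemma B.1, applied from each intermediate time, gives
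$$\mathbb E\frac1N\sum_i|P^i_n|\le\big(Ce^{\gamma'n}+o(1)\big)M_0,$$
$$\mathbb E\frac1N\sum_i|Q^i_L|\le C\sum_{n<L}e^{\gamma'(L-n)}\,\mathbb E\|h_n\|_\infty+o(1)M_0 .$$

Let $F_n=N^{-1}\sum_iV^i_n\delta_{z^i_n}$. The rows of $G$ are gradients, so $\|h_n\|_\infty\le C(1+\|F_n\|_*)$.

Given the state at time $n+1$, the mean of $F_{n+1}$ is $\mathcal L_{\nu^N_n,y_n}F_n$ plus a term of norm at most $C$ coming from $b$. Replacing $\nu^N_n$ by $\nu_n$ costs $o(1)M_0$ in expected norm.

The deviation of $F_{n+1}$ from this mean has two parts. The part carried by $P_{n+1}$ has norm at most $CN^{-1}\sum_i|P^i_{n+1}|$. The part carried by $Q_{n+1}$ has expected norm $o(1)M_0$, by Hoeffding's inequality on a net of the functions $\nabla f$. Summing these contributions,
$$\mathbb E\|F_n\|_*\le\big(C(n+1)e^{\gamma'n}+o(1)\big)M_0+C_L .$$
It follows that
$$\mathbb EM_L\le\big(CL^2e^{\gamma'L}+o(1)\big)M_0+C_L .$$
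Choose $L$ and then $N_0$ so that the coefficient of $M_0$ is at most $e^{\gamma L}$. Iterating and using (9) gives $\mathbb EM_t\le C(1+e^{\gamma t})$. The $t$-th term of $\partial_\theta\hat\ell_T$ is bounded by $CM_t$, which proves the first claim.

If $d=1$, then $R'>0$ and $m',\mathcal T'$ have constant signs, so the sign of $\mathcal J_n$ is deterministic. Let $H(z)=\mathbb E[\Phi(z_{n-1};\nu_{n-1},y_{n-1})\,|\,z_0=z]$. Then
$$\mathbb E|\mathcal J_n|=\Big|\int H'(z)\rho(z-\mu)\,dz\Big|\le\|\rho'\|_{L^1}\operatorname{osc}_{\mathcal Z}H .$$
Assumption V.2 gives $\operatorname{osc}_{\mathcal Z}H\le C(1-c_{\mathcal B})^{n-1}$. Hence $\bar\Lambda<0$. ∎

## Appendix D: Proof of Theorem VI.1

In this appendix, constants do not depend on $k$ or $\epsilon$. The symbol $o(1)$ refers to $k\to\infty$ and $\epsilon k^2\to0$ with $\eta$ fixed. It is uniform in $\alpha\in\mathcal P_\rho$ and $y$. By convexity, the Fisher information of $\alpha\in\mathcal P_\rho$ is bounded.

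Let $H$ be bounded and $2\pi$-periodic in each coordinate, with mean $\bar H$. Averaging out one coordinate at a time writes $H-\bar H$ as the divergence of a bounded periodic field. Hence, for Lipschitz $f$ supported in $\mathcal X$,
$$\Big|\int f(x)\big(H(kx-y)-\bar H\big)dx\Big|\le C\|H\|_\infty\operatorname{Lip}(f)/k. \tag{14}$$
In particular $\alpha(g)=1+O(1/k)$ and $\mathcal W_1(\alpha,\beta)=O(1/k)$.

**Lemma D.1.** *Let $(X,X')\sim\pi$ and $B(x)=\operatorname{diag}\big(q(kx_l-y_l)\big)_{l\le d}$. Then*
$$\mathbb E|X-X'|^2=o(1),\qquad\mathbb E|X'-R(X)|^2\le C\epsilon,\qquad\mathbb E\big\|\nabla R(X)-B(R(X))^{-1}\big\|=o(1).$$

*Proof.* We first use the block approximation (see [15]). On each pair of grid cubes of side $\sqrt\epsilon$, replace an unregularized optimal coupling by a multiple of $\alpha\otimes\beta$ with the same mass. The new coupling has cost at most $(\mathcal W_2(\alpha,\beta)+2\sqrt{d\epsilon})^2$ and relative entropy $O(\log(1/\epsilon))$. Optimality of $\pi$ gives the first claim. By Jensen's inequality, $R-\mathrm{Id}$ and $R^*-\mathrm{Id}$ are $o(1)$ in $L^2(\alpha)$, since $\alpha\le C\beta$.

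Let $p_l$ be a primitive of $q(k\,\cdot-y_l)$ with $|p_l(u)-u|\le C/k$. Then $B_{ll}(R)\,\partial_lR_l=\partial_l[p_l(R_l)]$. Integration by parts and the bound on the Fisher information give
$$\mathbb E\operatorname{tr}\big(B(R(X))\nabla R(X)\big)=-\sum_l\int p_l(R_l)\,\partial_l\alpha=d+o(1). \tag{15}$$
Since $B\succeq cI$, this and (6) prove the second claim.

The function $g_l=g/B_{ll}$ does not depend on $x_l$. Integration by parts and (14) therefore give
$$\mathbb E\operatorname{tr}\big(B(X')^{-1}\nabla R^*(X')\big)=-\frac1{\alpha(g)}\sum_l\int R^*_l\,g_l\,\partial_l\alpha=\sum_l\frac{\alpha(g_l)}{\alpha(g)}+o(1)=d+o(1). \tag{16}$$

Write $B_0=B(R(X))$, and define
$$u=\frac{X'-R(X)}{\sqrt\tau},\qquad w=B(X')^{-1/2}\Big(\frac{R^*(X')-X}{\sqrt\tau}-\sqrt\tau\,\nabla\log\beta(X')\Big).$$
By (6) and (15), $\mathbb E|B_0^{1/2}u|^2=d+o(1)$. The Fisher information of $\beta$ is $O(k^2)$, so (6) and (16) give $\mathbb E|w|^2=d+o(1)$.

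The bracket in $w$ equals $-\sqrt\tau\,\nabla_{x'}\log\pi(x'|X)$ at $x'=X'$. This conditional density is smooth and compactly supported. Integrate by parts in $x'$ and use that $B^{-1/2}$ is $Ck$-Lipschitz. This gives
$$\mathbb E[uw^\top|X]=B_0^{-1/2}+O\big(k\sqrt\tau\,\mathbb E[\,|u|\,|X]\big). \tag{17}$$
The error is $o(1)$ in $L^1$. Expanding the square,
$$\mathbb E|B_0^{1/2}u-w|^2=d+d-2d+o(1)=o(1).$$
Finally, by (6) and (17), up to an $o(1)$ error in $L^1$,
$$\nabla R(X)B_0^{1/2}-B_0^{-1/2}=\mathbb E\big[u\,(B_0^{1/2}u-w)^\top\,\big|\,X\big].$$
The Cauchy–Schwarz inequality gives the third claim. ∎

**Proof of Theorem VI.1.**

*The exponents.* Let $\Psi_n(v)=\mathbb E|AD_n\cdots AD_1v|$. This is a norm. Let $\bar\Psi_n$ be its maximum on the unit sphere. There is a unit vector $u$ with $\Psi_n(v)\ge\bar\Psi_n|u\cdot v|$ for all $v$.

Since $A$ is invertible with no zero entry, $u^\top AD_2AD_1v$ is a nonzero polynomial in the entries of $D_1,D_2$ whenever $u,v\ne0$. By compactness, its mean absolute value is at least $c$ for unit $u,v$. Thus $\min_{|v|=1}\Psi_{n+2}(v)\ge c\bar\Psi_n$. Consequently $n^{-1}\log\Psi_n(v)\to\Gamma(A)$ uniformly on the sphere. Fix $n$ for which the error is below $\delta/2$.

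We claim that, for every fixed norm $\Psi$,
$$\big|\mathbb E\Psi\big(J(\mu+\xi;\alpha,y)v\big)-\mathbb E\Psi(ADv)\big|\le C_\Psi\eta+o(1), \tag{18}$$
uniformly in $\mu\in m(\mathcal X)$ and $|v|=1$, with $C_\Psi$ independent of $\eta$.

The component $\rho_1$ contributes at most $C_\Psi\eta$. Indeed, $R$ is bounded and $\nabla R\succeq0$, so
$$\int\|\nabla R\|\,\rho_1(\cdot-\mu)\le\int(\operatorname{div}R)\,\rho_1(\cdot-\mu)=-\int R\cdot\nabla\rho_1(\cdot-\mu)\le C.$$

For the component $\rho_0$, put $f=\rho_0(\cdot-\mu)/\alpha$. This function is supported in $\{|x|\le(3+a)/4\}$. Since $\alpha\ge c\eta$ on the unit ball, $f$ is uniformly bounded and Lipschitz for fixed $\eta$. By Lemma D.1, under $f\alpha$ we have $|R(X)|<1$, and hence $\nabla m(R(X))=A$, with probability $1-o(1)$. The function $H=\Psi(AB^{-1}v)$ is bounded and $Ck$-Lipschitz. Lemma D.1 therefore gives
$$\mathbb E\big[f(X)\Psi(J(X)v)\big]=\mathbb E\big[f(X)H(R(X))\big]+o(1)=\mathbb E\big[f(X')H(X')\big]+o(1).$$
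The last expectation equals $\alpha(g)^{-1}\int\rho_0(\cdot-\mu)\,gH$. By (14), this is $\mathbb E\Psi(ADv)+o(1)$, which proves (18).

Apply (18) successively to $\Psi_0,\dots,\Psi_{n-1}$ and use the Markov property. This gives $|\mathbb E|\mathcal J_nv|-\Psi_n(v)|\le C_n\eta+o(1)$. Choose $\eta$ small, then $k$ large, then $\epsilon_0$ small. We obtain $\Lambda\ge\Gamma(A)-\delta$ and $\bar\Lambda\le\Gamma(A)+\delta$. The inequality $\Lambda\le\bar\Lambda$ follows from (12).

*The assumptions.* Assumptions V.1 and V.2 hold by construction, with $\mathcal B$ the unit ball.

For Assumption V.3(2), the function
$$\partial_vg+sg=g\cdot\Big(s-\kappa k\sum_lv_l\sin(kx_l-y_l)\Big)$$
is analytic and not identically zero. It is not a nonzero constant, because $1/g$ is not a trigonometric polynomial. So its level sets are null.

The function in Assumption V.3(1) is $\nabla m(R)(\nabla R\,v+\dot R)$, where $\dot R$ is the response to $(-\partial_v\alpha,s)$. Suppose it is constant on $\operatorname{supp}\alpha$. For large $k$ and small $\epsilon$, Lemma D.1 shows that the open set $\{|x|<1,\ |R(x)|<1\}$ is nonempty. On this set $\nabla R\,v+\dot R$ equals a constant vector $w$.

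By analyticity we may take $\dot\varphi=w\cdot x-\partial_v\varphi$ on $\mathbb R^d$. The second equation in (8) gives $\dot\psi=v\cdot x'-\partial_w\psi$. The first equation then becomes
$$\tau\dot\beta\big(K(x,\cdot)\big)=\int(w\cdot x-\partial_w\psi)K(x,\cdot)\,d\beta=\tau\int\partial_w[K(x,\cdot)]\,d\beta .$$
Injectivity of the Laplace transform gives $\dot\beta=-\partial_w\beta$. By (7),
$$\partial_{w-v}\alpha=(c_*-\partial_w\log g-s\,\partial_\kappa\log g)\,\alpha .$$
The bracket is bounded and $\alpha$ has compact support. If $w\ne v$, Grönwall's inequality along lines would give $\alpha\equiv0$. So $w=v$, and
$$\sum_l\big(s\cos(kx_l-y_l)-\kappa kv_l\sin(kx_l-y_l)\big)$$
is constant on an open set. This forces $(v,s)=0$ and completes the proof of (b).

*Part (a).* We have $|\partial_\kappa\log g|\le2d$, so Fisher's identity gives the bound on the score.

For a law $\chi$ on $m(\mathcal X)$, let $\alpha=\chi*\rho$ and $\beta_\chi\propto g\alpha$. For 1-Lipschitz $f$ with $f(0)=0$,
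$$\beta_\chi(f)=\frac{\alpha(f)+\alpha(f(g-1))}{1+\alpha(g-1)}.$$
The term $\alpha(f)$ is bounded and 1-Lipschitz in $\chi$ for $\mathcal W_1$. Moreover $\|(\chi-\chi')*\rho\|_{C^1}\le C\mathcal W_1(\chi,\chi')$. By (14), the other two integrals are therefore $O(1/k)$ and $O(1/k)$-Lipschitz in $\chi$. Thus
$$\mathcal W_1(\beta_\chi,\beta_{\chi'})\le(1+C/k)\,\mathcal W_1(\chi,\chi').$$

Let $\chi$ be the empirical law of the $\mu^i_t$. By Lemmas A.1, B.1 and D.1, the expected $\mathcal W_1$ distance between the resampled cloud and $\beta_\chi$ is at most $C\sqrt\epsilon+r_N$. Here $r_N\to0$ for fixed $k$ and $\epsilon$, uniformly in $t$. The error $e_t$ in (a) therefore satisfies $e_{-1}=0$ and
$$e_t\le a(1+C/k)\,e_{t-1}+C\sqrt\epsilon+r_N .$$
Taking $k$ large enough that $a(1+C/k)<1$ proves (a).

*Part (c).* The scaling in $a$ is immediate. Since $\mathbb ED=I$, Jensen's inequality gives $\mathbb E|Dv|\ge|v|$, strictly unless $v$ lies on a coordinate axis. If $v\ne0$ lies on an axis, then $QD_1v$ does not, because $Q$ has no zero entry. By compactness, $\min_{|v|=1}\mathbb E|QD_2QD_1v|>1$. Iterating gives $\Gamma(Q)>0$.

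Now let all entries of $Q$ be $\pm d^{-1/2}$. The entries of $D$ have second and fourth moments
$$s_2=I_0(\kappa)^2,\qquad s_4=I_0(\kappa)^3I_0(3\kappa).$$
Let $|v_0|=1$ and $v_{n+1}=QD_{n+1}v_n$. Put $p_n=\mathbb E|v_n|^4$ and $r_n=\mathbb E\|v_n\|_{\ell^4}^4$. Then
$$\mathbb E|v_n|^2=s_2^n,\qquad p_{n+1}=s_2^2\,p_n+(s_4-s_2^2)\,r_n .$$

Write $QDv=Qv+Q(D-I)v$. We have $\|Qv\|_{\ell^4}\le|v|$. The entries of $D-I$ are independent and centered, so
$$\mathbb E\|Q(D-I)v\|_{\ell^4}^4\le\frac{3\,\mathbb E(D_{11}-1)^4}d\,|v|^4 .$$
For $d\ge d_0(\kappa)$ and $n\ge1$, Minkowski's inequality gives $r_n\le2p_{n-1}\le2p_n/s_2^2$. Hence $p_{n+1}\le s_2^2(1+2s_4/s_2^4)\,p_n$.

Hölder's inequality gives $\mathbb E|v_n|\ge(\mathbb E|v_n|^2)^{3/2}p_n^{-1/2}$. Therefore
$$\Gamma(Q)\ge\tfrac12\log s_2-\tfrac12\log(1+2s_4/s_2^4),$$
which is the stated bound. It tends to infinity because $I_0(\kappa)\sim e^\kappa/\sqrt{2\pi\kappa}$. ∎
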